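# FIFO Cache Networks: When Is It NP-Hard to Tell Whether Caching Helps?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Kelly cache network, every packet receives a fresh exponential size at every link. Caching then never increases the expected delay, and the largest achievable reduction can be approximated within $1-1/e$. We ask which other packet sizes allow such a guarantee on FIFO links. We consider every positive size distribution with a finite third moment, with sizes either redrawn at each link or kept along the route. In every case except redrawn exponential sizes, caching can increase the network-wide expected delay, and it is NP-hard to decide whether any placement is better than leaving all caches empty. This holds in stable feedforward networks, and it excludes every positive approximation ratio unless P = NP. For packets of constant size, we also construct heavily loaded networks in which filling a single cache multiplies the expected delay by an arbitrarily large factor.

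## I. Introduction

A cache network routes each request towards a server and answers it at the first node that stores the requested object. Mahdian, Moharrer, Ioannidis, and Yeh [1] model the responses as a Kelly network [2]. They prove that the *caching gain*, the reduction in expected delay due to a placement, is monotone and submodular. The continuous-greedy algorithm [3] therefore attains a $1-1/e$ fraction of the optimal gain.

On FIFO links, this argument needs service times that are exponential and independent from link to link. The second requirement is Kleinrock's independence assumption [4]. A real packet keeps its size along its route, and the objects in [1] all have the same size. One might expect the guarantee to degrade gradually as the size distribution moves away from the exponential. After all, a cache hit only removes work from the network.

We show that the guarantee is lost completely. Our contributions are as follows; the first two hold for every positive size distribution with a finite third moment.

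First, unless sizes are both exponential and redrawn at each link, *removing a class of traffic can increase the mean number of packets in the whole network* (Theorem 1). Monotonicity and submodularity of the caching gain thus each characterize the Kelly model among these size models.

Second, in each of the same cases, *it is NP-hard to decide whether the optimal caching gain is positive* (Theorem 2). Together with [1], this gives a dichotomy. The ratio $1-1/e$ is attainable in the Kelly model, and no positive ratio is attainable in any other of these models unless P = NP. The hard cases include constant sizes, distributions arbitrarily close to the exponential, and exponential sizes that packets keep.

Finally, for constant sizes, *filling one cache can multiply the expected delay by an unbounded factor* (Theorem 3). All our constructions use long paths and links with load close to one.

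Sec. II discusses earlier work and Sec. III defines the model. Secs. IV–VI present the three results, and Sec. VII concludes. Technical proofs are in the appendices.

## II. Related Work

Shanmugam et al. [5] and Ioannidis and Yeh [6] obtain the ratio $1-1/e$ for linear link costs. Mahdian et al. [1] extend it to M/M/1, M/M/$k$, and symmetric M/D/1 queues, and Li and Ioannidis [7] study queues that merge identical responses. FIFO is not a symmetric discipline, so the M/D/1 result of [1] does not cover it. Mahdian et al. also show that, with finite buffers, the load of an individual queue need not be monotone in the placement. Our networks lose no packets, and our statements concern the total delay and its approximability.

Other paradoxes of this kind have different causes. Those of Cohen and Kelly [8] and of Ma, Yeh, and Huang [9] arise from selfish decisions. Qiu, Yang, and Harchol-Balter [10] show that hits can reduce throughput when they cause contention inside the cache. Here routes are fixed and a hit costs nothing.

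The output of an M/M/1 queue is Poisson [11], and Finch [12] proves a converse for M/G/1 queues. In the case of redrawn sizes, our Lemma 4 is a second-moment form of that converse. Harchol-Balter and Wolfe [13] compare delays under constant and exponential service times. Leahu and Mandjes [14] study monotonicity in multiclass networks with exponential service.

We build on two known ideas. A flow that forms a small part of a queue's traffic leaves it almost unchanged, as shown in different regimes by Whitt [15] and Wischik [16]. Pacing a flow at the network edge can shorten later queues [17]. We use the first idea to amplify small correlations between packets until they outweigh the direct benefit of caching.

## III. Model

### A. FIFO Cache Networks

**Network and Requests.** We use the network model of [1]. Each link $e$ of a symmetric directed graph has a speed $\mu_e$, and each node $v$ can cache $c_v\ge0$ objects. A class $r$ of requests asks for one object and arrives as an independent Poisson process of rate $\lambda^r$. It follows a fixed simple path on which only the last node stores that object permanently.

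A placement $\mathbf x$ specifies the contents of the caches. A request instantly reaches the first node on its path that holds the object. A response packet then travels back along the path. Each link is a FIFO queue with an infinite buffer, and simultaneous arrivals are ordered by class.

**Size Models.** A packet of size $S$ needs time $S/\mu_e$ on link $e$. Sizes have a fixed distribution $B$, with moments $m_j=\mathbb E S^j$.

**Assumption 1.** *$S>0$ almost surely, $m_1=1$, and $m_3<\infty$.*

Sizes are *resampled* if each packet draws an independent size at each link. They are *persistent* if each packet draws one independent size and keeps it. The *Kelly model* has resampled exponential sizes. We call every other size model satisfying Assumption 1 *non-Kelly*.

**Steady State.** A network is *feedforward* if its links can be ordered so that all responses visit them in increasing order. It is *stable* if every link has load below one when the caches are empty. All networks we construct have both properties. Their steady state is obtained link by link through Loynes' construction [18].

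### B. Cache Optimization

Let $C(\mathbf x)$ be the mean number of packets in the network. By Little's law, the expected delay of a request is $C(\mathbf x)/\sum_r\lambda^r$. The problem MaxCG of [1] is to maximize the caching gain
$$F(\mathbf x)=C(\mathbf 0)-C(\mathbf x)$$
subject to the cache capacities. The size model is fixed and is not part of the input.

## IV. Caching Can Increase Delay

**Theorem 1.** *For every non-Kelly size model, there is a stable feedforward network, with rational rates and speeds, in which deleting one class increases the mean number of packets. This mean is finite before and after the deletion, and the deleted class uses a single link.*

The network has three parts. One link creates correlations between two classes. Two delay lines then shift these classes relative to each other, by an amount that depends on the traffic to be deleted. A final long line converts the resulting change in correlation into a large change in cost.

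### A. Streams and Lines

**Streams.** A *stream* of rate $\lambda$ consists of one class of rate $\lambda$, or of two classes of rate $\lambda/2$. We number its packets by their request times $t_k$, $k\in\mathbb Z$. Packet $k$ reaches the point of observation at time $t_k+D_k$. The marks $D_k$ are stationary and ergodic jointly with the requests and sizes, and packets of the same class arrive in the order of their indices. We denote the stream by $D$. Subtracting a constant from all $D_k$ only shifts time, so we allow negative marks.

Let $\mathbb E^0$ be the Palm expectation, under which $t_0=0$, and let $\|D\|_p=(\mathbb E^0|D_0|^p)^{1/p}$. The Palm law is invariant under recentering at packet $k$. We write $S_k$ for the size of packet $k$ on the next link. The $S_k$ are i.i.d., and in the resampled case they are also independent of the stream.

**Burstiness.** Define
$$K(t)=\frac2\pi\int_1^\infty e^{-x|t|/(2m_2)}\,\frac{\sqrt{x-1}}{x^2}\,dx,\qquad
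\Pi(D)=\frac12\,\mathbb E^0\sum_{k\ne0}S_0S_k\,K(t_k+D_k-D_0).\tag{1}$$
Thus $\Pi(D)$ is a weighted count of pairs of packets that arrive close together.

**Lemma 1.** *If $\|D\|_2<\infty$, then $\Pi(D)<\infty$. If, in addition, $D^{(q)}$ are streams of the same packets with $\|D^{(q)}-D\|_2\to0$, then $\Pi(D^{(q)})\to\Pi(D)$.*

**Lines.** A *line* is a sequence of links traversed by a stream. A link is *unloaded* if it carries nothing else. For an integer $q$, a link is *$q$-loaded* if it has speed $q^2$ and also carries its own one-link class of rate $q^2-q$, its *cross traffic*. An unloaded line of fast links hardly delays the stream, and a loaded line delays it by nearly a constant.

**Lemma 2.** *Let $D$ be a stream of rate $\lambda$.*

*(a) Let $p\in\{1,2\}$ and $\|D\|_p<\infty$. There is a constant $c$, depending only on $B$, $\lambda$, and $\|D\|_p$, such that the time a packet spends on $\ell$ unloaded links of speed $\mu\ge c\ell$ has $L^p$ norm at most $c\ell/\mu$.*

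*(b) Let $\|D\|_2<\infty$ and $q>\max\{1,144\lambda^2\}$. A $q$-loaded link, or an unloaded link of speed $q^2$, has a finite mean number of packets. Its output stream has finite $L^2$ norm.*

*(c) Let $\|D\|_2<\infty$ and fix $M>0$. Feed $D$ to a line of $n=\lceil Mq\rceil$ $q$-loaded links. Let $D^j$ be the stream after $j$ links, minus the constant $jw_q$, where $w_q=(1-1/q)m_2/(2q)$. Then $\max_{j\le n}\|D^j-D\|_2\to0$ as $q\to\infty$.*

Although the stream is almost unchanged, its burstiness affects the cross traffic on every link.

**Lemma 3.** *In the setting of Lemma 2(c), the mean number of packets on the line, including cross traffic, is*
$$n\,\bar n_q+M\lambda\bigl(\Pi(D)-\lambda m_2/2\bigr)+o(1)\qquad(q\to\infty),$$
*where $\bar n_q$ depends only on $q$, $\lambda$, and $B$.*

Since $M$ is arbitrary, any difference in $\Pi$ can be amplified without bound.

### B. The Construction

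Pass a Poisson stream of rate $\lambda<1$ through one link of speed $1$, and let $D_k$ be the sojourn times. Assumption 1 gives $\|D\|_2<\infty$. Define the even function
$$\sigma(L)=\mathbb E^0\sum_{k\neq0}S_0S_k\,K(t_k+D_k-D_0+L).$$

**Lemma 4.** *For every non-Kelly size model, there is a rational $\lambda\in(0,1)$ for which $\sigma$ is not constant.*

Lemmas 1–4 are proved in Appendices C–F.

*Proof of Theorem 1.* Take $\lambda$ from Lemma 4, and take $L>0$ with $\sigma(L)\ne\sigma(0)$. Two classes of rate $\lambda/2$ share the link of speed $1$. Each then traverses its own line of $\lceil 2Lq/m_2\rceil$ links of speed $q^2$, after which they merge. By Lemma 2, as $q\to\infty$, the delay on such a line converges in $L^2$ to $L$ if the line is $q$-loaded, and to $0$ if it is unloaded.

The class labels are fair coin flips, independent of the sizes and of the departure times from the first link. By Lemma 1, the value of $\Pi$ for the merged stream therefore converges to
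$$\tfrac12\sigma(0)\ \text{ if both lines or neither are loaded},\qquad
\tfrac14\bigl(\sigma(0)+\sigma(L)\bigr)\ \text{ if exactly one is}.$$
Load the second line. Load the first line as well if and only if $\sigma(L)>\sigma(0)$. In either case, for a sufficiently large fixed $q$, deleting all cross traffic of the second line increases $\Pi$ by some $\theta>0$.

Let $C_0<\infty$ be the mean number of packets in the network built so far, before the deletion. Choose $M$ with $M\lambda\theta>C_0+1$, and send the merged stream through $\lceil Mq'\rceil$ further links, all $q'$-loaded. By Lemma 3, for large $q'$, the deletion increases the mean number of packets on this last line by more than $C_0$. It decreases the mean number elsewhere by at most $C_0$. Hence the total increases.

Now delete the cross classes of the second line one at a time. All intermediate means are finite by Lemma 2(b), and at least one deletion increases the mean. ∎

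## V. Hardness of Approximation

**Theorem 2.** *Fix a non-Kelly size model. It is NP-hard to decide whether a stable feedforward FIFO cache network has a feasible placement with $F(\mathbf x)>0$. Unless P = NP, no polynomial-time algorithm finds such a placement whenever one exists. Both statements hold even if all caches have one slot and only one object is requested through them.*

In particular, MaxCG then has no positive approximation ratio, not even one that depends on the input size.

*Proof.* We use the gap hardness of vertex cover in cubic graphs [19], [20]. There is an $\varepsilon>0$ for which the following is NP-hard. Given a cubic graph with vertex set $U$ and an integer $k\le|U|$, distinguish graphs with a vertex cover of size at most $k$ from graphs whose vertex covers all have size at least $k+\varepsilon|U|$. Let $m=3|U|/2$ be the number of edges. By taking disjoint copies, we may assume $\varepsilon|U|>3$.

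**Gadgets.** A *penalty gadget* is a copy of the network of Theorem 1. Its *trigger* is the class whose deletion increases the mean number of packets, say by $\gamma>0$. A *reward gadget* is a link of speed $1$ carrying one class, which is its trigger. We choose the rational rate of this class so that the mean number $\beta$ of packets on the link satisfies
$$\gamma\le\beta\le(1+\varepsilon/3)\gamma.$$
Both gadgets are fixed finite objects that do not depend on the input graph.

All triggers request one common object. Every other class requests an object of its own. Each class has its server where its responses enter its gadget.

**The Network.** Create a node with one cache slot for each vertex in $U$. No other node has a cache. After leaving their gadget, the responses of a trigger traverse a *tail*. This is an unloaded line that visits a prescribed set of vertex nodes and ends at the source of the requests. We separate the vertex nodes on a tail by private relay nodes, so that different tails share no link. We use:

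- for each edge, a reward gadget whose tail visits its two endpoints;
- for each vertex, a penalty gadget whose tail visits that vertex;
- $h=m-k-1$ further penalty gadgets whose tails visit all of $U$.

Unused reverse links make the graph symmetric. The network is feedforward, and its tails have $O(|U|^2)$ links in total.

If a node on a tail caches the common object, the trigger disappears from its gadget, and the rest of the tail receives a Poisson stream. Otherwise the tail receives one of two fixed streams, each with finite $L^1$ norm. By Lemma 2(a) and Little's law, a tail speed of $O(|U|^2)$ keeps the mean number of packets on all tails together below $\gamma/2$, for every placement. The network is then stable, and it is constructed in polynomial time.

**The Gain.** Let $U'\subseteq U$ be the set of nodes that cache the common object, and let $u$ be the number of edges with no endpoint in $U'$. Caching any other object has no effect. If $U'=\emptyset$, then $F=0$. Otherwise
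$$\bigl|F-\bigl(\beta(m-u)-\gamma|U'|-\gamma h\bigr)\bigr|\le\gamma/2.\tag{2}$$
If $U'$ is a vertex cover of size at most $k$, then (2) gives $F\ge\gamma/2>0$. Conversely, if $F>0$, then (2) gives
$$|U'|+u<(1+\varepsilon/3)m-h+\tfrac12=k+\tfrac12\varepsilon|U|+\tfrac32<k+\varepsilon|U|.$$
Adding one endpoint of each uncovered edge to $U'$ then yields a vertex cover of size below $k+\varepsilon|U|$. This last property can be checked without evaluating $F$, so both claims follow. ∎

**Corollary 1.** *Under Assumption 1, the following are equivalent: (i) $F$ is monotone on every stable feedforward network; (ii) $F$ is submodular on every such network; (iii) the size model is the Kelly model.*

*Proof.* By [1], (iii) implies (i) and (ii). If (iii) fails, take one penalty gadget with a tail through two caches. As the tail speed grows, the gain from using either cache, or both, tends to $-\gamma$. This violates (i) and (ii). ∎

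## VI. Objects of Equal Size

The increase in Theorem 1 may be a tiny fraction of the total delay. For constant sizes, it can instead dominate the delay.

**Theorem 3.** *Let every packet have size $1$. For every sufficiently large integer $d$, there is a stable feedforward network with one cache and paths of $2d^{10}+1$ links for which the following holds. The expected delay is $O(d^2\log d)$ when the cache is empty, and at least $(1/4-o(1))d^3$ when it stores the entire catalog.*

The Kelly model declares the second placement optimal, and the greedy algorithm of [1] returns it.

**The Network.** Set
$$N=d^{16},\qquad s=d^7,\qquad \mu=N+s,\qquad n=d^{10},\qquad \delta=d^{-2}.$$
The classes are indexed by $\{1,\dots,N\}^n$. Each has rate $1$, its own object, and its own server. Each server is joined to a node $v_0$ by an *origin link* of speed $1+\delta$. The only cache is at $v_0$, and it can hold all objects.

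Responses continue through nodes $v_1,\dots,v_n$, where $v_n$ is the source of all requests. At *stage* $j$, each group of $N$ classes whose indices differ only in coordinate $j$ shares a private two-link path from $v_{j-1}$ to $v_j$. Both links have speed $\mu$. No packet waits at the second link, so this path is a FIFO queue followed by a constant delay $1/\mu$.

An origin link makes its class nearly periodic, at a one-time delay of $O(d^2)$. A cache hit avoids this delay but releases Poisson traffic. Each class is so thin that it keeps its shape through all $n$ stages, so its burstiness is paid for $n$ times. Appendix G gives the proof.

## VII. Conclusions

Among the FIFO size models satisfying Assumption 1, the Kelly model is the only one in which the caching gain is always monotone or always submodular. Unless P = NP, it is also the only one in which the gain can be approximated at all.

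These are worst-case results. We do not bound the size of the fixed gadget in Theorem 1, and the networks in Theorem 3 are exponentially large in their path length. It remains open whether short paths, or loads bounded away from one, restore a constant approximation ratio.

## Appendix A: The Cross Traffic of a Loaded Link

Put $\mu=q^2$ and $\nu=q^2-q$. Looking back from a fixed time, let $X(t)$ be the total size of the cross packets that arrived in the last $t$ time units, minus $\mu t$. For $0\le a\le\sqrt q$, let
$$\Psi_a=\sup_{t\ge0}\,(X(t)+at),$$
and let $T_a$ be the least maximizer. Then $T_a$ is non-decreasing in $a$.

These are the workload and the age of the current busy period in a stationary M/G/1 queue of speed $\mu-a$. The Pollaczek–Khinchine formula and the busy-period equation [21] give
$$\mathbb E\Psi_0=\frac{\nu m_2}{2q}=\mu w_q,\qquad \mathbb E\Psi_0^2=2(\mathbb E\Psi_0)^2+\frac{\nu m_3}{3q}=O(q^2),\qquad \mathbb Ee^{-sT_a}=\frac{(q-a)z}{s},$$
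where $z>0$ solves $(\mu-a)z-\nu(1-\mathbb Ee^{-zS})=s$. Expanding at $s=0$ gives, uniformly in $a$,
$$\mathbb ET_a=\frac{\nu m_2}{2(q-a)^2}\to\frac{m_2}2,\qquad
\mathbb ET_a^2=\frac{\nu^2m_2^2}{(q-a)^4}+\frac{\nu m_3}{3(q-a)^3}=O(1).\tag{3}$$

For $a=0$, the quantity $qz$ converges to the positive root of $y+m_2y^2/2=s$. Hence
$$\mathbb Ee^{-sT_0}\to\frac{2}{1+\sqrt{1+2m_2s}}=\frac2\pi\int_1^\infty\frac{x}{x+2m_2s}\,\frac{\sqrt{x-1}}{x^2}\,dx,$$
where the integral is evaluated by substituting $x=1+v^2$. So $T_0$ converges in law to the mixture of exponentials whose tail is $K$. Since $K$ is continuous, $K_q(t):=\mathbb P(T_0\ge|t|)$ converges to $K(t)$ uniformly. By (3), both $K_q(t)$ and $K(t)$ are $O(t^{-2})$, uniformly in $q$.

## Appendix B: Bounds for a Single Link

We first bound the work that a stream brings in any window. Put $\kappa=12\lambda$.

**Lemma 5.** *Under the Palm law of a stream, there is a random variable $H$ with the following properties. For all $u\in\mathbb R$ and $t\geq0$, the number and the total size of the packets arriving in $[u-t,u+t]$ are each at most $H+\kappa(|u|+t)$. For $p\in\{1,2\}$, we have $\|H\|_p\le c(1+\|D\|_p)$, where $c$ depends only on $\lambda$ and $B$.*

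*Proof.* Call $k\ne0$ *regular* if at least $|k|/16$ indices $j$ between $3k/4$ and $k$ belong to the class of $k$ and satisfy $\lambda|t_j|\ge|k|/2$. By Chernoff bounds, $k$ is irregular with probability exponentially small in $|k|$. So the largest irregular $|k|$, denoted $k_0$ and taken as $0$ if there is none, has all moments.

Let $J$ be the number of $j\neq0$ with $\lambda|D_j|>|j|/4$. Each $D_j$ has the law of $D_0$, so $\mathbb E^0J\le8\lambda\|D\|_1$. The $i$-th positive index counted by $J$ is at least $i$. Hence the number $J_+$ of positive indices satisfies
$$\mathbb E^0J_+^2\le\sum_{j\ge1}2j\,\mathbb P^0(4\lambda|D_0|>j)\le32\lambda^2\|D\|_2^2.$$
The same bound holds for the negative indices.

Suppose that $k>k_0$ and $\lambda(t_k+D_k)<k/4$. Each index $j$ in the definition of regularity arrives no later than $k$, so $\lambda D_j<-k/4$. Therefore $J\ge k/16$. Negative $k$ are treated symmetrically. It follows that
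$$|k|\le k_0+16J+4\lambda|t_k+D_k|\quad\text{for all }k.$$

Finally, let $R=\sup_{i\ge0}\bigl(\sum_{|k|\le i}S_k-3i\bigr)$. The supremum of a random walk with negative drift and a finite third moment has a finite second moment [22], so $\mathbb E^0R^2<\infty$. Take $H=1+R+3(k_0+16J)$. ∎

Now consider an *observer* at a $q$-loaded link, with $\kappa\le\sqrt q$. The observer is either packet $0$ on its arrival, under the Palm law, or a fixed time, under the stationary law. The *lag* of a stream packet ahead of the observer is the time since that packet arrived. Let $Y(t)$ be the total size of the stream packets with lag at most $t$.

By Lemma 5, $Y(t)$ and the number of these packets are at most $H'+\kappa t$, where $H'$ is as follows.

- For packet $0$, take $H'=H+\kappa|D_0|$.
- For a fixed time, the Palm inversion formula [18] places the observer uniformly in $[0,t_1]$ and weights the Palm law by $\lambda t_1$. Take $H'=H+\kappa t_1$. By Hölder's inequality, its stationary $L^{3/2}$ norm is bounded in terms of $\|D\|_2$.

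The observer's waiting time $W$ satisfies $\mu W=\sup_{t\ge 0}(X(t)+Y(t))$. The cross traffic is stationary and independent of everything upstream. So $X$ has the law described in Appendix A and is independent of $Y$, $H'$, and $S_0$. We obtain
$$\Psi_0+Y(T_0)\le\mu W\le\Psi_\kappa+H'\le\Psi_0+\kappa T_\kappa+H'.\tag{4}$$
On an unloaded link of speed $\mu\ge\kappa$, the same formula gives $\mu W\le H'$.

## Appendix C: Proof of Lemma 1

We prove slightly more: the convergence also holds if $K$ is replaced by $K_q$ in $\Pi(D^{(q)})$. For resampled sizes, the factors $S_0S_k$ may be replaced by $1$.

Each term of (1) converges, because $K$ is bounded and uniformly continuous and $K_q\to K$ uniformly. It remains to dominate the terms by a summable sequence. The argument of the kernel in term $k$ is at least $|k|/(4\lambda)$ in absolute value, unless
$$\lambda|t_k|<3|k|/4,\qquad \lambda|D_k|>|k|/4,\qquad\text{or}\qquad\lambda|D_0|>|k|/4.$$
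This event has probability $O(k^{-2})$, uniformly over streams of bounded $L^2$ norm. The norm $\|S_0S_k\|_3$ is finite and does not depend on $k$. By Hölder's inequality, term $k$ is therefore $O(k^{-2})+O(|k|^{-4/3})$. ∎

## Appendix D: Proof of Lemma 2

(a) Let $e_j$ be the $L^p$ norm of the time spent on the first $j$ links. Appendix B gives
$$e_{j+1}\le e_j+c'(1+\|D\|_p+e_j)/\mu,$$
where $c'$ depends only on $\lambda$ and $B$. If $\mu/\ell$ is large enough, induction gives $e_j\le c'(2+\|D\|_p)j/\mu\le1$ for all $j\le\ell$.

(b) Apply (3) and (4), or the bound for unloaded links, to both observers. Cross packets are Poisson and see the stationary waiting time. Little's law then bounds the mean number of packets.

(c) By (3) and (4), packet $0$ spends time $(\Psi_0^{(j)}+R_j)/q^2$ on link $j$, where $\|R_j\|_2=O(1+\|D^{j-1}\|_2)$. Each $\Psi_0^{(j)}$ is independent of everything upstream. So these variables are i.i.d., with mean $q^2w_q$ and variance $O(q^2)$. For $e_j=\|D^j-D\|_2$, this gives
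$$e_j\le O(\sqrt j/q)+O(q^{-2})\sum_{i<j}(1+\|D\|_2+e_i).$$
Since $j=O(q)$, induction gives $e_j=O(q^{-1/2})$ uniformly in $j\le n$. ∎

## Appendix E: Proof of Lemma 3

Consider link $j$ of the line, for an arbitrary choice of $j=j(q)\le n$. By Lemma 2(c), its input converges to $D$ in $L^2$ after a time shift. Its load is $\rho=(\nu+\lambda)/\mu$. Let $W$ be the waiting time of packet $0$, and let $W^*$ be the waiting time at a fixed time. Put
$$b=\mu\bigl(\mathbb E^0[S_0W]-\mathbb EW^*\bigr),\qquad b'=\mu\bigl(\mathbb E^0W-\mathbb EW^*\bigr).$$
By (4), $b'=O(1)$.

**An Exact Identity.** Brumelle's formula [23] expresses $\mathbb EW^*$ as a sum over classes. A class with service time $\tau$ and waiting time $W$ contributes its rate times $\mathbb E[\tau W+\tau^2/2]$. A cross packet has the waiting time law of $W^*$, independently of its size. Therefore
$$(1-\rho)\,\mathbb EW^*=\frac{\rho m_2}{2\mu}+\frac{\lambda b}{\mu^2}.$$
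By Little's law, the mean number of packets on the link is $\rho+\nu\,\mathbb EW^*+\lambda\,\mathbb E^0W$. Since $\mu(1-\rho)=q-\lambda$, this equals
$$\bar n_q+\frac{\rho\lambda b}{q-\lambda}+\frac{\lambda b'}{q^2},\qquad\text{where }\ \bar n_q=\rho+\frac{\rho^2m_2}{2(1-\rho)}.\tag{5}$$

**The Limit of $b$.** We claim that, for both observers, the first inequality in (4) is an equality with probability tending to one.

Put $a=\sqrt q$. Suppose that $X(t)+Y(t)>\Psi_0+Y(T_0)$. Then $Y(t)>Y(T_0)$, so some lag lies in $(T_0,t]$. We also have $X(t)\le\Psi_a-at\le\Psi_0+a(T_a-t)$ and $Y(t)\le H'+\kappa t$. These give
$$t\le T^*:=T_a+\frac{\kappa T_a+H'}{a-\kappa}.$$
Since $T_a\ge T_0$, (3) shows that $T^*-T_0\to0$ in probability.

The lags are independent of $T_0$, and their number in any bounded interval is tight. Moreover, $T_0$ converges to a law without atoms. Hence the probability of a lag in $(T_0,T_0+\eta]$ tends to zero as $q\to\infty$ and then $\eta\to0$. This proves the claim.

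By (4), the quantity $\mu W-\Psi_0-Y(T_0)$ lies between $0$ and $\kappa T_\kappa+H'$. For the stationary observer, it is thus bounded in $L^{3/2}$. For packet $0$, its product with $S_0$ is bounded in $L^{6/5}$, because $m_3<\infty$. By uniform integrability,
$$\mu\,\mathbb EW^*=\mathbb E\Psi_0+\mathbb EY(T_0)+o(1),\qquad
\mu\,\mathbb E^0[S_0W]=\mathbb E\Psi_0+\mathbb E^0[S_0Y(T_0)]+o(1).$$

Stationarity gives $\mathbb EY(T_0)=\lambda\,\mathbb ET_0\to\lambda m_2/2$. The term $\mathbb E^0[S_0Y(T_0)]$ is the expected sum of $S_0S_kK_q(\text{lag of }k)$ over the packets $k$ ahead of $0$. Exactly one packet of each pair is ahead of the other. By recentering at packet $k$, this is half of the corresponding sum over all $k\ne0$, which tends to $\Pi(D)$ by Appendix C.

Thus $b\to\Pi(D)-\lambda m_2/2$. The choice of $j(q)$ was arbitrary, so the convergence is uniform in $j$. Summing (5) over the $\lceil Mq\rceil$ links proves the lemma. ∎

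## Appendix F: Proof of Lemma 4

Suppose that $\sigma$ is constant for every rational $\lambda\in(0,1)$. For each such $\lambda$, define the symmetric measure
$$\alpha(A)=\mathbb E^0\sum_{k\ne0}S_0S_k\mathbf 1\{t_k+D_k-D_0\in A\}.$$
Then $K*\alpha=\sigma$ is a finite constant. Since $K\ge K(1)>0$ on $[-1,1]$, the $\alpha$-measure of unit intervals is bounded. So $\varphi*\alpha$ is bounded and continuous for every continuous $\varphi$ of compact support, and $K*(\varphi*\alpha)$ is constant.

The kernel $K$ is an integrable mixture of two-sided exponentials, so its Fourier transform is positive. Wiener's Tauberian theorem [24] states that convolution with an integrable function whose Fourier transform has no zeros is injective on $L^\infty$. Hence every $\varphi*\alpha$ is constant, and $\alpha$ is a multiple of Lebesgue measure. The strong law of large numbers, with domination from Lemma 5, gives $\alpha((0,t])/t\to\lambda$ as $t\to\infty$. Therefore $\alpha(dt)=\lambda\,dt$.

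**Persistent Sizes.** Packet $k\ge1$ leaves the link at least $S_1+\dots+S_k$ after packet $0$. Hence
$$\alpha((0,t])\le\mathbb E\bigl[S_0\,t\,\mathbf 1\{S_1\le t\}\bigr]=t\,\mathbb P(S\le t)=o(t)\qquad(t\to0).$$
This contradicts $\alpha(dt)=\lambda\,dt$.

**Resampled Sizes.** Here $\alpha$ dominates the law of the next interdeparture time. A departure leaves the queue nonempty with probability $\lambda$, so this law is $\lambda B+(1-\lambda)\,B*\mathrm{Exp}(\lambda)$. For $0\le u<v$, dividing by $\lambda$ gives
$$v-u\ge B((u,v])+(1-\lambda)\int_u^v\mathbb E\bigl[e^{-\lambda(t-S)}\mathbf 1\{S\le t\}\bigr]\,dt.$$
Letting $\lambda\to0$, we obtain $B(dt)\le\mathbb P(S>t)\,dt$. Both sides are probability measures, so they are equal. This forces $\mathbb P(S>t)=e^{-t}$, which is the Kelly model. ∎

## Appendix G: Proof of Theorem 3

All implicit constants in this appendix are absolute. Let $A_0$ be the process of packets of one class leaving $v_0$. It is Poisson when the cache is full, and it is the output of an origin link when the cache is empty.

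Before stage $j$, a class is affected only by classes that agree with it in coordinates $j,\dots,n$. Hence the $N$ inputs to each queue are independent and identically distributed.

**A Maximal Inequality.** Write $\|\xi\|_\psi=\inf\{b>0:\mathbb Ee^{|\xi|/b}\le2\}$. By Bernstein's inequality [25], a sum of $k$ independent centered variables of norm at most $b$ has norm $O(b\sqrt k)$. Suppose that $\xi(t)$ is such a sum for each $t$ in the grid $\mu^{-1}\mathbb N$, with $k=N$ and $1\le b\le N$. A union bound over the grid gives
$$\Bigl\|\sup_t\,\bigl(|\xi(t)|-st/8\bigr)_+\Bigr\|_\psi=O(b\,d^8\log d).\tag{6}$$

For $N$ independent copies $A_0^i$ and $0<a\le2s$, put
$$\Theta_0(a)=\sup_{t\ge0}\Bigl(\sum_{i=1}^N A_0^i(-t,0]-(N+a)t\Bigr).$$
Restricting such a supremum to the grid changes it by at most $2$.

For Poisson input, $\Theta_0(a)$ is an M/D/1 workload, with mean $N/(2a)$ and norm $O(N/a)$ [21]. The output count of an origin link differs from its Poisson input count by a difference of two stationary queue lengths, each of norm $O(1/\delta)$. Applying (6) with $b=O(d^2)$, we obtain for both placements
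$$\|\Theta_0(s/5)\|_\psi=O(d^{10}\log d).\tag{7}$$

**Each Class Keeps Its Shape.** Follow a probe of size zero that joins a given class at $v_0$ at time $t$. Write the time at which it completes stage $j$ as
$$t+w_1+\dots+w_j+\Delta_j(t),$$
for constants $w_j$ defined below. This time is non-decreasing in $t$, and a real packet travels with the probe that joins immediately behind it. The law of $\Delta_j(t)$ does not depend on $t$. We prove by induction that $\|\Delta_j(0)\|_\psi\le1$ for all $j\le n$, starting from $\Delta_0=0$.

Assume this up to stage $j<n$. Let $A_j$ be the output of the class from stage $j$, shifted back by $w_1+\dots+w_j$. Let $Q(t)$ be the number of packets that enter by time $t$ and have shifted exit time after $t$, minus the number that enter after $t$ and have shifted exit time at most $t$. Then
$$A_j(t,t']=A_0(t,t']+Q(t)-Q(t').$$
If $|\Delta_j(t-y)|<y$ and $|\Delta_j(t+y)|<y$, monotonicity gives $|Q(t)|\le A_0(t-y,t+y]$. This count is either Poisson with mean $2y$ or at most $4y+1$. Hence $\|Q(t)\|_\psi=O(1)$.

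Define $\Theta_j$ from $A_j$ as $\Theta_0$ was defined from $A_0$. The differences $Q(-t)-Q(0)$ are centered, so (6) gives
$$\Theta_0(2s)-\eta\le\Theta_j(s)\le\Theta_j(s/2)\le\Theta_0(s/4)+\eta,\qquad\|\eta\|_\psi=O(d^8\log d).\tag{8}$$

Consider the probe that joined at time $0$, as it reaches stage $j+1$. Let $Y(t)$ count the arrivals of its own class in the preceding $t$ time units. Then $Y(t)\le A_j(-i,i]$ for $i=\lfloor t+|\Delta_j(0)|\rfloor+1$. The bound on $Q$ and a union bound over $i$ give $Y(t)\le H+8t$ for all $t$, with $\|H\|_\psi=O(1)$.

Let $X(t)$ be the corresponding count for the other $N-1$ classes, minus $\mu t$. Put $\Psi(a)=\sup_t(X(t)+at)$. By convexity of $\Psi$, the probe's waiting time $W$ satisfies
$$0\le\mu W-\Psi(0)\le H+\Psi(8)-\Psi(0)\le H+\frac{16}{s}\Psi(s/2).$$
The variable $\Psi(s/2)\geq\Psi(0)$ is stochastically at most $\Theta_j(s/2)$. By (7) and (8),
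$$\|\Psi(0)\|_\psi=O(d^{10}\log d),\qquad\|\mu W-\Psi(0)\|_\psi=O(d^3\log d).$$

Set $w_{j+1}=(1+\mathbb E\Psi(0))/\mu$. At each stage, the other classes are stationary and independent of the probe's history. So the variables $\Psi(0)$ of different stages are independent. For large $d$,
$$\|\Delta_{j+1}(0)\|_\psi=O\!\left(\frac{\sqrt n\,d^{10}\log d+n\,d^3\log d}{\mu}\right)=O\!\left(\frac{\log d}{d}\right)\le1.$$
This completes the induction, and (8) holds for all $j<n$.

A queue at stage $j+1$ holds $\lceil\Theta_j(s)\rceil$ packets in steady state. By Little's law, the expected delay over all stages is
$$\frac1N\sum_{j=0}^{n-1}\bigl(\mathbb E\Theta_j(s)+O(1)\bigr).\tag{9}$$

**Full Cache.** Here $\mathbb E\Theta_0(2s)=d^9/4$. By (8) and (9), the expected delay is at least $(1/4-o(1))d^3$.

**Empty Cache.** The origin links add an expected delay of $O(d^2)$. By (8) and (9), it suffices to prove that $\mathbb E\Theta_0(s/4)=O(d^8\log d)$.

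Let $I(t)$ be the idle time of an origin link during $(-t,0]$. Let $\phi(t)\in[0,1)$ be the transmitted fraction of the packet in service at time $t$, or zero if there is none. Since $\mathbb EI(t)=\delta t/(1+\delta)$, we have
$$A_0(-t,0]-t=(1+\delta)\bigl(\mathbb EI(t)-I(t)\bigr)+\phi(-t)-\phi(0).\tag{10}$$

Suppose that the link starts empty, with Poisson input $P$. Its idle time up to $t$ is then at most $\sup_{v\le t}\bigl((1+\delta)v-P(v)\bigr)$. By Doob's inequality, this has mean at most $\delta t+2\sqrt t$. Writing $I(t)^2$ as an integral over pairs of idle times and using the Markov property, we obtain
$$\mathbb EI(t)^2\le2\delta t\,(\delta t+2\sqrt t).$$

A sum of $N$ independent copies of a nonnegative variable $I$ falls at least $y$ below its mean with probability at most $\exp\bigl(-y^2/(2N\,\mathbb EI^2)\bigr)$ [26]. Take $y=(d^8+st/8)/2$. Then
$$y^2=\Omega\bigl(d^{14}t^2+d^{14.5}t^{3/2}\bigr),\qquad N\,\mathbb EI(t)^2=O\bigl(d^{12}t^2+d^{14}t^{3/2}\bigr).$$
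So the probability is $e^{-\Omega(\sqrt d)}$ for each $t>0$.

Take a union bound over the $O(d^{20})$ grid points in $[0,d^4]$, and apply (6) to the $\phi$ terms of (10). For $t\geq d^4$, the expression inside the supremum defining $\Theta_0(s/4)$ is at most $\Theta_0(s/5)-st/20$. By (7), this is negative for all such $t$, except with probability $e^{-\Omega(d/\log d)}$.

Thus, outside an event of probability $e^{-\Omega(\sqrt d)}$, the variable $\Theta_0(s/4)$ is at most $d^8+2$ plus a variable of mean $O(d^8\log d)$. By (7) and the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$ to its mean. ∎
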